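# AN EVALUATION-OPTIMAL DERIVATIVE-FREE METHOD FOR NONLINEAR EQUATIONS WITH A REGULAR NEWTON PATH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations of $F$ are needed to find an approximate zero of $n$ nonlinear equations without symmetry or derivatives. The system is assumed to be regular near its Newton path, with known constants, and $h$ bounds the affine invariant length of that path. For general systems the answer is $\Theta(n+nh/\ln(n+1))$, provided that $h\le e^{n/1000}$. Suppose next that $F$ belongs to a known family whose Jacobians depend Lipschitz continuously on $q\ge h$ unknown parameters. Then a randomized method needs $O(\sqrt q+\sqrt{qh/\ln(2+q/h)})$ evaluations in expectation, whatever the dimension, the conditioning and the form of the family. This bound is optimal for the worst such family. The method can be continued to converge quadratically with $O(\sqrt q)$ expected evaluations per step. Its global bound also extends to Jacobians that are only close, in the spectral norm, to one of finitely many models. Only evaluations are counted, and the arithmetic work may be exponential in $q$.

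**Key words:** *nonlinear equations, derivative-free method, evaluation complexity, global convergence, lower bound*

**Mathematics Subject Classification:** *65H10, 65H20, 65Y20, 90C56*

## 1 Introduction

This paper studies the cost of solving

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is of class $C^1$ and only its values can be computed. We write $J=F'$ and $f=\frac12\|F\|^2$.

If $J$ is symmetric, one additional evaluation approximates $\nabla f=J^TF$. The BFGS method of Li and Fukushima [13] rests on this fact. Zhou and Zhang [18] removed the symmetry assumption and kept global and superlinear convergence. Each of their approximate gradients costs $n$ evaluations, and they identify this as the cause of their longer running times. Two questions follow. Is a cost of order $n$ per step necessary for a general system? And which kinds of prior information, other than symmetry, reduce it?

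Partial answers are known. Near a zero, a difference Jacobian can be reused for many steps [4]. A known sparsity pattern makes the Jacobian cheaper [8], as do certain other linear structures [7, 11]. A single unstructured linear system needs order $n$ products if the transpose is unavailable [9]; see also [6]. The result closest to ours is that of Amsel et al. [1]. They approximate a matrix in the Frobenius norm by one of $N$ candidates with about $\sqrt{\ln N}$ products, but they use products with the transpose, which values of $F$ do not supply. Recent nonlinear lower bounds count linearizations [17] or values of a scalar objective [16].

We answer both questions for systems that are regular near the Newton path, the curve on which $F(x)$ runs along the segment from $F(x_0)$ to $0$. Assumption 2.1 makes this precise with a radius $r$ and a length $h\ge\|F(x_0)\|/r$. With exact Jacobians, the path can be followed in $O(h)$ Newton steps. If $J$ is $L$-Lipschitz and $\|J^{-1}\|\le1/\sigma$ everywhere, one can take $r=\sigma^2/L$. We call $x$ an *approximate zero* if $\|F(x)\|\le r/8$. The constants in the assumptions are taken as known, and arithmetic is exact and free of charge. Our results are as follows.

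(a) For general systems, a deterministic method finds an approximate zero with $O(n+nh/\ln(n+1))$ evaluations. For $h\le e^{n/1000}$, no randomized method improves this order.

(b) Let $F$ be an unknown member of a known family whose Jacobians are Lipschitz in $q\ge h$ parameters. Then

$$O\Big(\sqrt q+\sqrt{qh/\ln(2+q/h)}\Big) \tag{1.2}$$

evaluations suffice in expectation, with an absolute constant. For some such family, every randomized method needs this many.

(c) For the families in (b), the convergence can then be made quadratic at an expected cost of $O(\sqrt q)$ per step.

The parameters may enter nonlinearly, and no genericity is assumed. The upper bound in (b) follows from Theorem 2.5, where the structure need only hold approximately. By contrast, a single gradient of $f$ can cost order $q$ evaluations (Remark 3.1). Thus, for $h\ll q$, finding an approximate zero can be much cheaper than computing one gradient.

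Section 2 gives the method and its global analysis. Section 3 treats parametric families and the local rate, and Section 4 proves the lower bounds. We write $F_j=F(x_j)$ and $J_j=J(x_j)$. Norms are Euclidean or spectral, and $s_1(B)\ge s_2(B)\ge\cdots$ are the singular values of $B$. The letters $c$ and $C$ denote positive absolute constants.

## 2 Algorithm and Global Convergence

We first explain the idea. Without the transpose, a few products with $J$ cannot identify $J$. They can identify it up to an error of low rank, and a Krylov method corrects such an error cheaply. We shall see that a preconditioner chosen from $k$ probes can be wrong by rank $k$ only at the price of revealing about $k^2$ parameters. This is the source of the square root. The logarithm comes from using one preconditioner recursively for about $\log_2k$ steps.

The method receives constants $r,\sigma,M,h$ and $\varepsilon$, whose meaning is fixed in Assumptions 2.1 and 2.2. Put $\kappa=M/\sigma$. It also receives Borel maps $P_1,\dots,P_N:R^n\to R^{n\times n}$, called *models*. Whenever $P_i(x)$ has a singular value outside $[\sigma/2,2M]$, we replace it by $\sigma I$. A product $J(x)v$ is approximated with tolerance $\xi>0$ by

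$$\Delta(x,v;\xi)=\frac{F(x+\alpha v)-F(x)}{\alpha},\qquad \alpha=\min\Big\{\frac r{4M\|v\|},\frac{\xi r}{M^2\|v\|^2}\Big\},$$

and $\Delta(x,0;\xi)=0$. This costs at most one evaluation once $F(x)$ is known.

*Selecting a model.* Let a point $x$, an integer $k$ and a positive probability vector $\pi\in R^N$ be given, and write $P_i=P_i(x)$. Draw independent standard Gaussian vectors $g_1,\dots,g_k$ and compute $z_l=\Delta(x,g_l;\sigma\varepsilon^6)$. Let the columns of $U_{ij}=U_{ji}$ be the left singular vectors of $P_i-P_j$ whose singular values exceed $\sigma\varepsilon^4$, and let $\rho_{ij}$ be their number. With $\lambda=\frac13\ln(1/\varepsilon)$, define the skew-symmetric matrix

$$G_{ij}=\lambda\rho_{ij}\sum_{l=1}^k\operatorname{sign}\Big(\|U_{ij}^T(z_l-P_ig_l)\|-\|U_{ij}^T(z_l-P_jg_l)\|\Big). \tag{2.1}$$

Let $\pi^+$ be the probability vector satisfying

$$\pi_i^+=\pi_i\exp\big(-(G\pi^+)_i\big)/Z,\qquad i=1,\dots,N, \tag{2.2}$$

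where $Z$ is the normalizing constant. Draw an index $\iota$ from $\pi^+$ and put $P=P_\iota$.

*Solving at $x$.* The procedure $S_0$ maintains a matrix $V$ with orthonormal columns and a matrix $W$. Both are initially empty and are kept from one call to the next. To *append* a nonzero vector orthogonal to $V$ means to add its normalization $v$ to $V$, and to add $\Delta(x,P^{-1}v;\varepsilon^4/\sqrt n)$ to $W$. Given $b\ne0$, the procedure does the following.

1. Append $(I-VV^T)b$ unless it is zero.
2. While $\|(I-VV^T)W\|>\varepsilon$, take a unit vector $a$ attaining this norm and append $(I-VV^T)Wa$. We call this an *expansion*.
3. Return $S_0(b)=P^{-1}V(V^TW)^{-1}V^Tb$.

*Solving at later iterates.* Suppose that $S_0$ works at $x_j$. For $i\ge1$, define a procedure $S_i$ at $x_{j+i}$ by

$$d=S_{i-1}(b),\qquad z=\Delta(x_{j+i},d;\|b\|/100),\qquad S_i(b)=d+S_{i-1}(b-z). \tag{2.3}$$

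We put $S_i(0)=0$ for all $i\ge 0$. The iterates follow the targets

$$y_j=\max\{0,1-j/(64h)\}F_0 .$$

**Algorithm 2.1**

**Step 0.** Evaluate $F_0$. Let $\pi$ be uniform, $j:=0$ and $k:=1$.

**Step 1.** Select a model $P$ at $x_j$ with $k$ probes. Set $\pi:=\pi^+$, and let $V$ and $W$ be empty.

**Step 2.** For $i=0,1,\dots,\log_2k$, set

$$x_{j+i+1}=x_{j+i}+S_i(y_{j+i+1}-F_{j+i}) \tag{2.4}$$

and evaluate $F_{j+i+1}$. Interrupt this loop as soon as a $(2k+1)$st expansion is required.

**Step 3.** Let $j$ be the index of the last iterate computed. Set $k:=2k$ if Step 2 was interrupted, and $k:=1$ otherwise. Go to Step 1.

**Remark 2.1**

(i) Equation (2.2) has a solution by Brouwer's theorem. Two solutions $\pi',\pi''$ satisfy $\sum_i(\pi_i'-\pi_i'')\ln(\pi_i'/\pi_i'')=-(\pi'-\pi'')^TG(\pi'-\pi'')=0$, so they are equal.

(ii) We call one pass through Steps 1–3 a *trial*, and say that it *fails* if it is interrupted. Apart from expansions, (2.4) and the evaluation of $F_{j+i+1}$ cost at most $2^{i+1}$ evaluations. A trial therefore costs at most $k+2k+4k=7k$ evaluations.

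(iii) Several ingredients have known ancestors. Selection by pairwise tests comes from robust statistics [3]. Equation (2.2) is an entropic proximal step for a zero-sum game [15], and we analyze it by a change of measure as in [5]. Products of singular values were used to bound Krylov iterations in [14]. The recursion (2.3) has the form of a multilevel preconditioner [2].

For the analysis we need two assumptions. Let $\Sigma$ be the segment from $F_0$ to $0$.

**Assumption 2.1** The integer $h\ge1$ satisfies $\|F_0\|\le hr$, and there is an open set $\Omega\ni x_0$ with the following properties.

(i) $F$ maps $\Omega$ diffeomorphically onto $Y=\{y:\operatorname{dist}(y,\Sigma)<r\}$.

(ii) If $x,x'\in\Omega$ and $\|F(x')-F(x)\|\le r$, then

$$\|I-J(x')J(x)^{-1}\|\le\|F(x')-F(x)\|/r. \tag{2.5}$$

(iii) On $\Omega$, the singular values of $J$ lie in $[\sigma,M]$, where $\sigma>0$.

Condition (2.5) is an affine contravariant Lipschitz condition of the kind used in [10]. It does not depend on the choice of linear coordinates for $x$. If $J$ is $L$-Lipschitz and $\|J^{-1}\|\le1/\sigma$ on $R^n$, then Hadamard's theorem gives a global inverse of $F$ with Lipschitz constant $1/\sigma$. Assumption 2.1 then holds with $r=\sigma^2/L$, for every $x_0$ and suitable $h$ and $M$.

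**Assumption 2.2** We have $0<\varepsilon\le1/(100\kappa)$ and $N\le\varepsilon^{-D}$ for some $D\ge0$. For an unknown index $*$,

$$\|P_*(x)-J(x)\|\le\sigma\varepsilon^6,\qquad x\in\Omega.$$

The replacement of models described above does not change $P_*$ on $\Omega$. We call $x$ *admissible* if $x\in\Omega$ and $\operatorname{dist}(F(x),\Sigma)\le r/4$.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $x$ be admissible. If $\|J(x)d\|\le r/4$, then $x+d\in\Omega$ and*

$$\|F(x+d)-F(x)-J(x)d\|\le\|J(x)d\|^2/r. \tag{2.6}$$

*In particular, $\|\Delta(x,v;\xi)-J(x)v\|\le\xi$.*

*Proof.* The set $O=\{x'\in\Omega:\|F(x')-F(x)\|<r\}$ is open. Its subset $O'$ on which $\|F(x')-F(x)\|\le r/2$ is compact by (i). Suppose that $x+sd\in O$ for $0\le s<t$, where $0<t\le1$. Then (2.5) gives $\|J(x+sd)d\|\le2\|J(x)d\|$ for these $s$, and so

$$\|F(x+sd)-F(x)\|\le2s\|J(x)d\|\le r/2.$$

Hence $x+td\in O'\subset O$, and the segment never leaves $O$. A second use of (2.5) gives $\|(J(x+sd)-J(x))d\|\le2s\|J(x)d\|^2/r$. Integration yields (2.6). The last claim follows with $d=\alpha v$. □

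The next lemma is the main estimate. It shows that an error of high rank increases, on average, the logarithm of the weight of the correct model.

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold. For a selection at a fixed admissible point, with fixed $k$ and $\pi$,*

$$E[k\rho_{\iota*}]\le\frac6{\ln(1/\varepsilon)}\,E\Big[\ln\frac{\pi_*^+}{\pi_*}\Big]. \tag{2.7}$$

*Proof.* Fix $j$ with $\rho=\rho_{j*}\ge1$. Write $U=U_{j*}$ and $J=J(x)$, and consider one probe $g$ with answer $z$. The $\rho$ singular values of $U^T(J-P_*)$ are at most $\sigma\varepsilon^6$. Those of $U^T(J-P_j)$ are at least $\sigma\varepsilon^4-\sigma\varepsilon^6\ge0.99\sigma\varepsilon^4$. Since $\|z-Jg\|\le\sigma\varepsilon^6$, the sign contributed to $G_{j*}$ is $+1$ unless

$$\|U^T(J-P_*)g\|\ge\sigma\varepsilon^5\sqrt\rho\qquad\text{or}\qquad\|U^T(J-P_j)g\|\le2\sigma\varepsilon^5\sqrt\rho .$$

The Chernoff bound $(te^{1-t})^{\rho/2}$ holds for $\Pr(\chi^2_\rho\ge t\rho)$ when $t\ge1$, and for $\Pr(\chi_\rho^2\le t\rho)$ when $t\le1$. We use it with $t=\varepsilon^{-2}$ and with $t=(2\varepsilon/0.99)^2$. The two events then have total probability at most $\varepsilon^\rho+(4\varepsilon)^\rho\le(5\varepsilon)^\rho$.

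Put $\phi_j=\lambda k\rho_{j*}/2-G_{j*}$. The probes are independent and $\varepsilon\le1/100$, so

$$Ee^{\phi_j}\le\Big(e^{-\lambda\rho/2}+(5\varepsilon)^\rho e^{3\lambda\rho/2}\Big)^k=\Big(\varepsilon^{\rho/6}+(5\sqrt\varepsilon)^\rho\Big)^k\le1. \tag{2.8}$$

If $\rho_{j*}=0$, then $\phi_j=0$, and again $Ee^{\phi_j}\le1$.

By (2.2) and the skew-symmetry of $G$,

$$\sum_j\pi_j^+\ln\frac{\pi_j^+}{\pi_j}=-\ln Z,\qquad \ln\frac{\pi_*^+}{\pi_*}=\sum_j\pi_j^+G_{j*}-\ln Z .$$

These identities and the concavity of the logarithm give

$$\frac{\lambda k}2\sum_j\pi_j^+\rho_{j*}-\ln\frac{\pi_*^+}{\pi_*}=\sum_j\pi_j^+\ln\frac{\pi_je^{\phi_j}}{\pi_j^+}\le\ln\sum_j\pi_je^{\phi_j}.$$

By Jensen's inequality and (2.8), the right side has nonpositive expectation. This proves (2.7). □

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $P=P_\iota(x)$ at an admissible point $x$. All calls of $S_0$ together require at most $2\rho_{\iota*}$ expansions. Each call satisfies*

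$$\|J(x)S_0(b)-b\|\le4\kappa\varepsilon\|b\|\le\|b\|/8. \tag{2.9}$$

*Proof.* Put $T=J(x)P^{-1}$ and $\rho=\rho_{\iota*}$. The singular values of $T$ lie in $[1/(2\kappa),2\kappa]$. Since $V$ has at most $n$ columns, we always have $\|W-TV\|\le\varepsilon^4$.

Consider a moment at which $e\ge1$ expansions have been made. With the current $V$ and $W$, put $B=T-I+(W-TV)V^T$. Then $(I+B)V=W$. Since $T-I=(J(x)-P)P^{-1}$, we have

$$s_1(B)\le4\kappa\le\varepsilon^{-1},\qquad s_i(B)\le2(\varepsilon^4+\varepsilon^6)+\varepsilon^4\le\varepsilon^3\quad(i>\rho).$$

Let $V'$ and $W'$ be the matrices just before the $i$th expansion. Let $a$ be the unit vector chosen there, let $u_i=V'a$, and let $v_i$ be the column added to $V'$. Then

$$(I-V'V'^T)Bu_i=(I-V'V'^T)W'a=\beta_iv_i,\qquad\beta_i>\varepsilon.$$

Thus $Bu_i$ is orthogonal to all columns added after $v_i$. The $e\times e$ matrix $(v_l^TBu_i)$ is therefore triangular with diagonal entries $\beta_i$. The exterior products $u_1\wedge\dots\wedge u_e$ and $v_1\wedge\dots\wedge v_e$ have norm at most one, so

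$$\varepsilon^e<\det(v_l^TBu_i)\le s_1(B)\cdots s_e(B).$$

If $e\ge2\rho$, the right side is at most $\varepsilon^{-\rho+3(e-\rho)}\le\varepsilon^e$, a contradiction. This proves the first claim.

When the loop ends, every vector $a$ satisfies

$$\|V^TWa\|\ge\Big(\frac1{2\kappa}-\varepsilon^4-\varepsilon\Big)\|a\|\ge\frac{\|a\|}{3\kappa}.$$

Hence $a=(V^TW)^{-1}V^Tb$ exists and $\|a\|\le3\kappa\|b\|$. Since $b$ is in the range of $V$, we have $VV^TWa=b$. Therefore $\|TVa-b\|\le(\varepsilon^4+\varepsilon)\|a\|$, which gives (2.9). □

**Lemma 2.4.** *Let Assumption 2.1 hold. Suppose that $\|J(x)S_0(b)-b\|\le\|b\|/8$ whenever $S_0$ works at an admissible point $x$. Then the iterates generated by (2.3) and (2.4) satisfy*

$$x_j\in\Omega,\qquad\|F_j-y_j\|\le r/64,\qquad\|F_{j+1}-y_{j+1}\|\le\tfrac14\|F_j-y_{j+1}\|. \tag{2.10}$$

*Proof.* We argue by induction, and include the claim that consecutive residuals differ by at most $r/8$. Consider a trial starting at $x_j$, and suppose that the claims hold up to $x_{j+i}$. These iterates are admissible.

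We first show, for $l=0,\dots,i$, that every call satisfies

$$\|J_{j+l}S_l(b)-b\|\le\|b\|/8. \tag{2.11}$$

The case $l=0$ is assumed. If (2.11) holds for $l-1$, then (2.5) gives

$$\|J_{j+l}S_{l-1}(b)-b\|\le\Big(\frac18+\frac18\cdot\frac98\Big)\|b\|\le0.27\|b\|$$

for every $b$. In (2.3) we thus have $\|b-z\|\le0.28\|b\|$. The residual of $S_l(b)$ is at most $(0.01+0.27\cdot0.28)\|b\|\le\|b\|/8$.

Now take $b=y_{j+i+1}-F_{j+i}$, so that $\|b\|\le r/32$. By (2.11) and Lemma 2.1, we have $x_{j+i+1}\in\Omega$ and

$$\|F_{j+i+1}-y_{j+i+1}\|\le\frac{\|b\|}8+\frac{81\|b\|^2}{64r}\le\frac{\|b\|}4.$$

Finally, $\|F_{j+i+1}-F_{j+i}\|\le5\|b\|/4\le r/8$. □

We can now prove global convergence and bound its cost.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold. For every outcome of its random choices, Algorithm 2.1 converges to the zero $x^*$ of $F$ in $\Omega$, and*

$$\|F_{64h+j}\|\le4^{-j}r/64,\qquad j\ge0. \tag{2.12}$$

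*For every $\nu\ge1$, the expected number of evaluations up to and including $F_\nu$ is at most*

$$C\Big(\nu+\sqrt D+\sqrt{\nu D/\ln(2+D/\nu)}\Big). \tag{2.13}$$

*Proof.* By Lemmas 2.3 and 2.4, all iterates are admissible, and a trial can fail only if $\rho_{\iota*}>k$. No trial with $k\ge n$ fails, so the sequence of iterates is infinite. Now (2.12) follows from (2.10). Since $Y$ is convex, $\|x_j-x^*\|\le\|F_j\|/\sigma\to0$.

Let $X$ be the sum of $k\rho_{\iota*}$ over all trials. Apply Lemma 2.2 to each trial, conditionally on the past. The logarithms telescope, and $\pi_*$ starts at $1/N$ and never exceeds one. Monotone convergence gives

$$EX\le6\ln N/\ln(1/\varepsilon)\le6D. \tag{2.14}$$

Group the trials into *rounds*, in which $k$ takes the values $1,2,4,\dots,K$ and only the last trial succeeds. A round costs at most $14K$ evaluations and makes at least $\log_2(2K)$ steps. If $K\ge2$, its last failed trial contributes at least $K^2/4$ to $X$.

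Let $K_1,\dots,K_R$ belong to the rounds up to the one that produces $x_\nu$. Then

$$\sum_{i<R}\log_2(2K_i)\le\nu,\qquad\sum_{K_i\ge2}K_i^2\le4X,\qquad K_R\le1+2\sqrt X.$$

The function $t/\log_2(2t)$ is nondecreasing on $\{1\}\cup[2,\infty)$. For $A\ge2$, separate the terms with $K_i\le A$ from those with $K_i>A$. This gives

$$\sum_{i\le R}K_i\le\frac{\nu A}{\log_2(2A)}+\frac{4X}A+1+2\sqrt X .$$

Take $\gamma=\ln(2+D/\nu)$ and $A=2+\sqrt{\gamma D/\nu}$. Then $\log_2(2A)\ge\max\{2,\gamma/2\}$. Taking expectations and using (2.14) yields (2.13). □

If nothing is known about the structure of $F$, the recursion (2.3) still saves a logarithmic factor.

**Corollary 2.6.** *Under Assumption 2.1 alone, there is a deterministic method that satisfies (2.12) and computes $F_\nu$ within $1+5n\lceil\nu/\log_2(n+1)\rceil$ evaluations.*

*Proof.* In each trial, let $P$ have the columns $\Delta(x_j,e_l;\sigma/(9\sqrt n))$, where $e_1,\dots,e_n$ are the coordinate vectors. Put $S_0(b)=P^{-1}b$. Since $\|P-J_j\|\le\sigma/9$, we have $\|J_jP^{-1}-I\|\le1/8$, and Lemma 2.4 applies. Perform (2.4) for $i=0,\dots,\lfloor\log_2n\rfloor$. The trial costs at most $5n$ evaluations and makes at least $\log_2(n+1)$ steps. □

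## 3 Superlinear Convergence

We now consider families in which the structure is exact. The models can then be refined as the residual decreases, without increasing $D$.

**Assumption 3.1** The mapping $F$ is an unknown member of a known family $\{F^\theta:\theta\in\mathcal T\}$, where $\mathcal T$ is a subset of the unit ball of $R^q$ and $q\ge1$.

(I) Every $F^\theta$ satisfies Assumption 2.1 on a set $\Omega^\theta$, with the same $x_0,r,\sigma,M,h$.

(II) For a known $\Lambda>0$, the Jacobians satisfy

$$\|J^\theta(x)-J^{\theta'}(x)\|\le\Lambda\|\theta-\theta'\|,\qquad\theta,\theta'\in\mathcal T,\quad x\in\Omega^\theta.$$

Put $\varepsilon_0=\min\{1/(100\kappa),(1+2\Lambda/\sigma)^{-1}\}$.

**Lemma 3.1.** *Let Assumption 3.1 hold. For each $\varepsilon\in(0,\varepsilon_0]$ there are models, depending only on the family and on $\varepsilon$, for which Assumption 2.2 holds with $D=7q$.*

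*Proof.* Choose a maximal subset of $\mathcal T$ whose mutual distances exceed $\sigma\varepsilon^6/\Lambda$, and use the corresponding Jacobians as models. By maximality and (II), one of them has the required accuracy. Comparison of volumes gives $N\le(1+2\Lambda/(\sigma\varepsilon^6))^q\le\varepsilon^{-7q}$. □

Run Algorithm 2.1 with these models and $\varepsilon=\varepsilon_0$ until $x_{64h}$ is reached. For $j\ge64h$, stop if $F_j=0$. Otherwise take the models of Lemma 3.1 for

$$\varepsilon_j=\min\{\varepsilon_0,\|F_j\|/(4\kappa r)\}.$$

Starting from uniform weights and $k=1$, compute $x_{j+1}$ by one round in which Step 2 is restricted to $i=0$.

**Theorem 3.2.** *Let Assumption 3.1 hold. The above method reaches the approximate zero $x_{64h}$ with at most*

$$C\Big(h+\sqrt q+\sqrt{qh/\ln(2+q/h)}\Big) \tag{3.1}$$

*evaluations in expectation. Each later step costs at most $C\sqrt q$ evaluations in expectation and satisfies*

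$$\|F_{j+1}\|\le3\|F_j\|^2/r. \tag{3.2}$$

*The iterates either reach $x^*$ or converge to it Q-quadratically.*

*Proof.* The first claim is Theorem 2.5 with $\nu=64h$ and $D=7q$.

Let $j\ge64h$, and suppose that $x_j\in\Omega$ and $\|F_j\|\le r/64$. By (2.9), the step $d$ satisfies $\|J_jd+F_j\|\le\|F_j\|^2/r$. Lemma 2.1 gives $x_{j+1}\in\Omega$ and

$$\|F_{j+1}\|\le\big(1+(65/64)^2\big)\|F_j\|^2/r .$$

This proves (3.2) by induction. Near $x^*$ we have $\sigma\|x-x^*\|\le\|F(x)\|\le M\|x-x^*\|$, so the convergence of $x_j$ is Q-quadratic.

As in the proof of Theorem 2.5, the round at $x_j$ costs at most $14(1+2\sqrt X)$, where now $X$ is the sum over this round alone. Conditionally on the past, $EX\le42q$. This gives the bound $C\sqrt q$. □

For $q\ge h$, the term $h$ in (3.1) is dominated by the last term, and we obtain (1.2).

**Remark 3.1**

(i) A finite union of such families, with common constants, is covered by pooling their models and decreasing $\varepsilon_0$. Discrete information, such as an unknown sparsity pattern or an unknown order of factors in a product, therefore does not change the bounds. In particular, if the system contains $O(n)$ unknown real coefficients in the sense of Assumption 3.1, a step costs $O(\sqrt n)$ expected evaluations, even when $J$ is dense.

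(ii) The gradient used in [13, 18] obeys no square root law. Let $F^\theta(t,u)=(t+\theta^Tu+1,u)$, with $\theta$ uniform on the unit sphere of $R^q$. Then $\nabla f(0)=(1,\theta)$. With $k<q$ adaptive evaluations one learns at most $k$ orthonormal coordinates of $\theta$. By rotational invariance, the remaining component has conditional mean zero and expected squared norm $1-k/q$. Every estimate of $\nabla f(0)$ thus has mean square error at least $1-k/q$, while $\|\nabla f(0)\|^2=2$.

## 4 Lower Bounds

In this section we show that Corollary 2.6 and the bound (1.2) are optimal, including their logarithms. An algorithm may evaluate $F$ at arbitrary points, chosen measurably from the earlier answers and a random seed. It need not follow the Newton path.

We join many linear systems along a hidden path. Hidden paths were introduced for fixed point lower bounds in [12]. The first lemma is a version of the known obstruction for one linear system [9]. We identify $\mathbb C^m$ with $R^{2m}$ and fix a unit vector $b\in\mathbb C^m$.

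**Lemma 4.1.** *Let $Q$ be a Haar distributed unitary $m\times m$ matrix. If $u_1,\dots,u_k$ are chosen adaptively from the answers $Qu_i$, then*

$$\Pr\big(\|Qu_i-b\|<1/4\text{ for some }i\big)\le16k/(15m).$$

*Proof.* We may assume $k\le m$. Orthonormalize the queries over $\mathbb C$, replacing a dependent query by any new direction. Given the past, each new image is uniform on the unit sphere orthogonal to the earlier images. The images therefore span a uniformly distributed $k$-dimensional subspace. The squared norm of the projection of $b$ onto it has mean $k/m$, and it exceeds $15/16$ on the event in question. Markov's inequality completes the proof. □

Fix positive integers $\ell,m,p$ and $n\ge2m+2p+1$. We choose the following objects independently.

The matrices $Q_1,\dots,Q_\ell$ are Haar unitary, conditioned on every eigenvalue $\mu$ satisfying $|1+\mu|\ge1/m$. The excluded arc has length at most $\pi/m$. By invariance under scalar rotations, it contains on average at most $1/2$ of an eigenvalue. The conditioning event therefore has probability at least $1/2$.

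The *keys* $a_1,\dots,a_\ell$ are unit vectors in $R^{n-2m-1}$. Each has $p$ independent, equally likely entries $\pm p^{-1/2}$, and its other entries are zero. The nonzero entries occupy positions $1,\dots,p$ for odd indices and $p+1,\dots,2p$ for even indices. Put $a_0=0$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\tau=1+\operatorname{arsinh}m,\qquad\xi(t)=(2\psi(t/\tau)-1)\operatorname{arsinh}m,\qquad s(t)=\frac12+\frac{\sinh\xi(t)}{2m}.$$

Then $s$ increases from $0$ to $1$ on $[0,\tau]$, and $|\xi'|,|\xi''|\le C$. *Stage $j$* is the interval $[3(j-1)\tau,3j\tau)$. On it, with $t'=t-3(j-1)\tau$, put

$$A(t)=I+s(\min\{t',3\tau-t'\})(Q_j-I),\qquad a(t)=a_{j-1}+\psi(t'/\tau-1)(a_j-a_{j-1}).$$

Thus the key changes only in the middle third of the stage, where $A(t)=Q_j$. Extend $A$ and $a$ by constants outside $[0,3\ell\tau]$. Both are smooth.

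Let $\Gamma:R^{n-1}\to R^{n-1}$ be a fixed smooth map with $\Gamma(w)=w$ for $\|w\|\le1/8$ and $\Gamma(w)=e_1$ for $\|w\|\ge1/4$. For $x=(t,u,v)\in R\times\mathbb C^m\times R^{n-2m-1}$, define

$$w(x)=\big(A(t)u-b,\ v-a(t)\big),\qquad F(x)=\big(t-3\ell\tau,\ \Gamma(w(x))\big),\qquad x_0=(0,b,0). \tag{4.1}$$

**Lemma 4.2.** *There is an absolute constant $r_0\in(0,1/8]$ such that (4.1) satisfies Assumption 2.1 with $r=r_0$, whenever $h\ge3\ell\tau/r_0$. For such $h$, the systems (4.1) satisfy Assumption 3.1 for every $q\ge3\ell m^2$.*

*Proof.* For $0\le s\le1$ and an eigenvalue $\mu$ of $Q_j$,

$$|1-s+s\mu|^2=(1-2s)^2+s(1-s)|1+\mu|^2\ge\tfrac14\big((1-2s)^2+m^{-2}\big).$$

The matrix $A$ is normal, so $\|A^{-1}\|\le2m/\cosh\xi$, with $\xi$ taken at the same argument as $s$. Also $|s'|,|s''|\le C\cosh\xi/m$. It follows that $B=A'A^{-1}$ and $B'=A''A^{-1}-B^2$ are bounded by absolute constants. So are $a'$ and $a''$.

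The map $\hat F(x)=(t-3\ell\tau,w(x))$ is a diffeomorphism of $R^n$. For $r\le1/8$, it agrees with $F$ on $\Omega=\hat F^{-1}(Y)$, which proves (i). Put $z(x)=A(t)u$. On $\Omega$ we have $\|z\|\le2$ and

$$J(x)=\begin{pmatrix}1&0&0\\B(t)z(x)&A(t)&0\\-a'(t)&0&I\end{pmatrix}.$$

Hence (iii) holds with $M=C$ and $\sigma=c/m$. For $x,\tilde x\in\Omega$, put $R=A(\tilde t)A(t)^{-1}$. Then

$$J(\tilde x)J(x)^{-1}=\begin{pmatrix}1&0&0\\B(\tilde t)z(\tilde x)-RB(t)z(x)&R&0\\a'(t)-a'(\tilde t)&0&I\end{pmatrix}.$$

Suppose that $\delta=\|F(\tilde x)-F(x)\|\le1$. Then $|\tilde t-t|\le\delta$ and $\|z(\tilde x)-z(x)\|\le\delta$. Since $\partial R/\partial\tilde t=B(\tilde t)R$, Gronwall's inequality gives $\|R-I\|\le C\delta$. The last matrix is therefore within $C_1\delta$ of $I$, for an absolute constant $C_1$. This proves (ii) with $r_0=\min\{1/8,1/C_1\}$. Note also that $\|F_0\|=3\ell\tau$.

As parameters, use the real and imaginary parts of the entries of the $Q_j$, and for each key one integer that names it among the $2^p$ possibilities. There are $\ell(2m^2+1)\le3\ell m^2$ parameters, and we rescale them into the unit ball. The sets $\Omega$ are uniformly bounded, and the formula (4.1) is smooth jointly in $x$, the matrices and the keys. Hence (II) holds for some finite $\Lambda$. □

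The next lemma shows that an algorithm must solve all $\ell$ linear systems, and must pay for them separately.

**Lemma 4.3.** *Let a deterministic algorithm make $K\le\ell m/60$ evaluations of the random system (4.1). The probability that it evaluates an approximate zero is at most $1/5+K\ell^2e^{-p/50}$.*

*Proof.* Call a point *active* if $\|w(x)\|<1/4$. Say that stage $j$ is *solved* if some query has $t$ in this stage and $\|Q_ju-b\|<1/4$. Let $t_j=(3j-2)\tau$ be the start of its middle third.

Let $F^{(j)}$ equal $F$ for $t<t_j$, and equal $(t-3\ell\tau,e_1)$ for $t\ge t_j$. The run of the algorithm on $F^{(j)}$ is independent of $a_j,\dots,a_\ell$. Let $\mathcal E_j$ be the event that one of its first $K$ queries satisfies

$$\|v\|\le5/4\quad\text{and}\quad v^Ta_i\ge1/4\ \text{ for some }i\ge j. \tag{4.2}$$

Hoeffding's inequality gives $\Pr(\mathcal E_j)\le K\ell e^{-p/50}$.

Suppose that the run on $F$ evaluates an approximate zero and that no $\mathcal E_j$ occurs. An approximate zero is active and has $t\ge t_\ell$. For each $j$, there is thus a first active query with $t\ge t_j$. The runs on $F$ and $F^{(j)}$ agree up to and including the choice of this query.

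If this query had $t>t_j+\tau$, then $a(t)$ would be a convex combination of at most two orthogonal keys with indices at least $j$. One of the weights is at least $1/2$, and $\|v-a(t)\|<1/4$, so (4.2) would hold. Hence the query lies in the middle third of stage $j$, and it solves that stage. We conclude that all stages are solved.

It remains to bound the probability that all stages are solved. Put $k=\lfloor m/30\rfloor$, and call a stage *cheap* if it is solved and receives at most $k$ queries. Fix all random objects except $Q_j$. Queries outside stage $j$ do not involve $Q_j$, and each query inside it can be answered from one product $Q_ju$. Lemma 4.1, with a factor two for the conditioning, shows that stage $j$ is cheap with probability at most $32k/(15m)\le1/10$.

By Markov's inequality, the probability that at least half of the stages are cheap is at most $1/5$. Since $K<\ell(k+1)/2$, fewer than half of the stages receive more than $k$ queries. If all stages are solved, at least half are therefore cheap. This proves the lemma. □

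**Theorem 4.4.** *There is an absolute constant $c>0$ with the following properties.*

*(a) Let $1\le h\le e^{n/1000}$. There are $x_0,r,\sigma,M$ such that every randomized algorithm, on some system in $R^n$ satisfying Assumption 2.1, needs at least*

$$c\big(n+nh/\ln(n+1)\big)$$

*evaluations in expectation to evaluate an approximate zero.*

*(b) Let $q\ge h\ge1$. In a suitable dimension there is a family satisfying Assumption 3.1 such that every randomized algorithm, on some member of the family, needs at least*

$$c\Big(\sqrt q+\sqrt{qh/\ln(2+q/h)}\Big)$$

*evaluations in expectation to evaluate an approximate zero.*

*Proof.* By averaging over the seed, it suffices to bound the expected cost of deterministic algorithms on a random system. We have two such bounds.

First, the linear systems $F(u)=Qu-b$ satisfy the assumptions with $x_0=0$, $r=1$, any $h\ge1$ and $2m^2$ parameters. By Lemma 4.1, their expected cost is at least $cm$. Second, if

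$$m\ell^3e^{-p/50}\le1/4, \tag{4.3}$$

then Lemma 4.3 gives an expected cost of at least $c\ell m$ for (4.1). At least one evaluation is always needed, so we may assume that $n$ in (a) and $q$ in (b) are large.

(a) Take $m=p=\lfloor(n-1)/4\rfloor$ and $\ell=\lfloor r_0h/(3\tau)\rfloor$. Here $\tau\le C\ln(n+1)$. If $\ell\ge1$, then $\ell\le e^{n/1000}$ implies (4.3), and

$$\ell m\ge c\big(n+nh/\ln(n+1)\big).$$

If $\ell=0$, then $h\le C\ln(n+1)$, and a bound of order $n$ suffices. It is given by the linear systems with $m=\lfloor n/2\rfloor$, with a trivial equation added when $n$ is odd.

(b) Put $\gamma=\ln(2+q/h)\ge1$, and let $C_2\ge3$ be a large absolute constant. If $h<C_2\gamma$, a bound of order $\sqrt q$ suffices. It is given by the linear systems with $m=\lfloor\sqrt{q/2}\rfloor$.

Otherwise take

$$\ell=\lfloor h/(C_2\gamma)\rfloor\ge1,\qquad m=\lfloor\sqrt{q/(3\ell)}\rfloor\ge1,\qquad p=\lceil50\ln(4m\ell^3)\rceil .$$

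Then (4.3) holds and $3\ell m^2\le q$. Moreover, $m^2\le C_2\gamma q/h\le C_2e^{2\gamma}$, so

$$\tau\le1+\ln(3m)\le(4+\ln C_2)\gamma .$$

For large $C_2$ this gives $3\ell\tau\le r_0h$, and Lemma 4.2 applies. Finally,

$$\ell m\ge c\sqrt{q\ell}\ge c\max\big\{\sqrt q,\sqrt{qh/(2C_2\gamma)}\big\}.$$

This proves (b). □

## 5 Conclusions

For systems that are regular near their Newton path, we found the worst-case order of the number of evaluations needed to reach an approximate zero. For general systems with $h\le e^{n/1000}$, it is $n+nh/\ln(n+1)$. For known Lipschitz families with $q\ge h$ parameters, it is $\sqrt q+\sqrt{qh/\ln(2+q/h)}$. Neither symmetry nor products with the transpose are required.

Two questions remain open. The selection step uses up to $\varepsilon^{-7q}$ models, and we do not know for which nonlinear families the same evaluation count is attainable with polynomial arithmetic work. Also, the systems (4.1) are regular only near their Newton path. Our lower bounds therefore do not settle the dependence on $h$ for the smaller class whose Jacobian is uniformly nonsingular on all of $R^n$.
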